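# Orthogonal Designs of Degree $t$ from $\tilde O(n+t)$ Plane Rotations, with Applications to Subspace Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many plane rotations are needed to imitate a Haar-random $n\times n$ orthogonal matrix to degree $t$. For $4\le t\le n^2$, we construct a random product of $O(n\log^2 n+t\log^3 n)$ plane rotations and reflections under which every polynomial of degree at most $t$ has exactly its Haar expectation. We also show that $\Omega(n\log n+t/\log n)$ are necessary. The best general upper bound previously available was $\tilde O(nt)$.

The key step is a distribution on products of $O(n\log^2 n)$ rotations whose average has norm $e^{-\Omega(n)}$ in every nontrivial irreducible representation of $SO(n)$. As a consequence, subspace embeddings that run in almost linear time reproduce the exponential tail bounds and local eigenvalue statistics of Haar embeddings, for every subspace of every dimension.

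## 1 Introduction

Random rotations are a basic tool for compressing gradients and data matrices in distributed optimization. Saha, Pilanci and Goldsmith [1] use them to quantize under a bit budget, and must choose between two kinds. A frame cut from a Haar matrix gives dimension-free error but costs $n^2$ operations. A randomized Hadamard frame costs $n\log n$, but needs its own analysis and loses a factor $\sqrt{\log n}$. Such trade-offs are usually addressed one property at a time. We ask instead: *How cheap can a random rotation be if all its moments up to order $t$ are exactly those of a Haar matrix?*

A **gate** is an orthogonal matrix that acts on at most two coordinates. A product of $T$ gates, or its transpose, can be applied to a vector in $O(T)$ operations. A random $U\in O(n)$ is a **$t$-design** if $\mathbb Ef(U)=\mathbb Ef(Q)$ for every polynomial $f$ of degree at most $t$ in the matrix entries, where $Q$ is Haar on $O(n)$. We study

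$$G(n,t)=\min\{T:\text{ some $t$-design is supported on products of $T$ gates}\}.$$

Large degrees matter. Moments of order $t$ control events of probability about $e^{-t}$, and resolve the spectrum of an embedding at scale about $1/t$. Both the uncertainty principle used in [1] and the statistics of individual eigenvalues therefore call for $t\gtrsim n$.

The spectral gap of Kac's walk [2] leads to $G(n,t)=O(nt\log n)$, which at $t=n$ is no better than a dense matrix. One could instead make every $t$ columns jointly Haar, but those columns have $\Omega(nt)$ degrees of freedom for $t\le n$. We prove that the product $nt$ can be replaced by a sum:

$$G(n,t)=\tilde\Theta(n+t)\qquad(4\le t\le n^2).$$

The result can also be read as a statement about mixing. Kac's walk needs $\Theta(ns)$ gates to contract mean-zero functions in $L^2(SO(n))$ by a factor $e^{-s}$. We achieve this with $\tilde O(n+s)$ gates.

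### 1.1 Our Contributions

(i) We introduce the **Spread-and-Rotate Walk (SRW)**. A slight reweighting of it contracts every nontrivial irreducible representation by $e^{-\Omega(n)}$ with $O(n\log^2 n)$ gates (Thm. 1).

(ii) We obtain exact $t$-designs with $O(n\log^2 n+t\log^3 n)$ gates, and with $O(n\log n)$ gates when $t\le n^{1-\epsilon}$ (Thm. 2). The first count is optimal up to logarithms, and the second up to a constant (Thm. 3).

(iii) We transfer tail bounds and local spectral statistics from Haar embeddings to fast embeddings (Thm. 4), and apply this to the source code of [1].

### 1.2 Significance and Related Work

**Fast substitutes for Haar matrices.** Structured rotations are known to reproduce particular features of Haar matrices. These include Johnson–Lindenstrauss bounds [3], coordinate marginals [4], the order of the subspace embedding dimension [5], and limiting spectral distributions [6].

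The work closest to ours is by Pillai, Smith and Vaikuntanathan [7]. Motivated by a conjecture of Vaikuntanathan and Zamir, they show that polynomials of degree $t$ cannot distinguish $\tilde O(nt^2)$ steps of Kac's walk from Haar measure. Their proof mixes $t$ columns.

| Ensemble | Gates | Agreement with Haar |
|---|---|---|
| Dense Haar matrix | $O(n^2)$ | Complete |
| Kac's walk [7] | $\tilde O(nt^2)$ | Degree $t$, approximate |
| Kac's walk, using the gap [2] | $O(nt\log n)$ | Degree $t$, exact after reweighting |
| **Reweighted SRW** | $O(n\log n)$ | Degree $n^{1-\epsilon}$, exact |
| **Reweighted SRW** | $O(n\log^2n+t\log^3n)$ | Degree $t$, exact |

**Designs in quantum information.** Unitary designs are usually measured in two-qubit gates [8, 9]. Such a gate moves $\Theta(n)$ coordinates, and about $t$ of them are needed, so direct simulation again costs about $nt$ operations. The ensemble of Metger et al. [10] uses random signed permutations, as we do. It can be applied quickly and is an approximate design for $t\ll\sqrt n$.

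**Techniques.** Reweighting an approximate design into an exact one goes back to Alon and Lovett [11], and appears for unitary designs in [12]. Haah, Liu and Tan [13] use the Casimir operator to obtain spectral gaps. Our trace-moment argument follows Huang and Tropp [14]. The spreading matrix combines the chaining of Rudelson and Vershynin [15], repeated random signs as in [16], and the expander constructions of [17]. The main new steps are Lemmas 2 and 4.

## 2 The Spread-and-Rotate Walk

Throughout, $n$ is sufficiently large, and $C,c>0$ are constants that may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $P_S$ for the projection onto the coordinates in $S$. For real $s\ge0$, let

$$\|A\|_{[s]}=\max_{|S|,|T|\le s}\|P_SAP_T\|,\qquad \|x\|_{[s]}=\max_{|S|\le s}\|P_Sx\|_2 .$$

**Lemma 1 (Spreading matrix).** *There is a product $V\in SO(n)$ of $O(n\log n)$ gates with $\|V\|_{[s]}\le C(s/n)^{2/5}$ for all $s\le n$.*

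App. A gives a random construction that succeeds w.h.p. We fix one such $V$ from now on. Fixing it matters, because the chance of drawing a bad $V$ may far exceed $e^{-n}$.

> **Algorithm 1: SRW with $J$ rounds**
>
> Start with $U=I$ and repeat the following $J$ times.
>
> 1. Let $\Theta$ rotate the planes $(1,2),(3,4),\dots$ by independent uniform angles.
> 2. Draw independent uniform signed permutations $\Sigma,\Sigma'$ of determinant one.
> 3. Set $U\leftarrow\Sigma'V\Sigma\,\Theta\,U$.
>
> Output $U$ with its first row multiplied by a uniform sign.

Each round uses $O(n\log n)$ gates. Let $\mu_0$ be the law of $\Sigma'V\Sigma\Theta$. We work on $SO(n)$, where designs are defined in the same way. The final sign turns a design on $SO(n)$ into one on $O(n)$.

### 2.1 Degrees and Representations

An irreducible unitary representation $\pi$ of $SO(n)$ has an integer highest weight $\pi_1\ge\dots\ge|\pi_{\lfloor n/2\rfloor}|$. Write $d_\pi$ for its dimension, $|\pi|=\sum_i|\pi_i|$ for its **degree**, and $\hat\mu(\pi)=\int\pi(U)\,d\mu(U)$. We use three standard facts [18].

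- **(F1)** The space $\mathcal P_k$ of polynomial functions of degree at most $k$ on $SO(n)$ is spanned by the matrix coefficients of the $\pi$ with $|\pi|\le k$.
- **(F2)** The representation $\pi$ occurs among the traceless tensors of order $|\pi|$.
- **(F3)** Put $L_{ab}=e_ae_b^\top-e_be_a^\top$. Then $-\sum_{a<b}d\pi(L_{ab})^2=\omega_\pi I$, where $\omega_\pi=\sum_i\pi_i(\pi_i+n-2i)$. Each component of $\mathbb C^n\otimes\pi$ has highest weight $\pi$ or $\pi\pm e_i$.

## 3 Exact Designs

### 3.1 Degrees up to a Multiple of $n$

**Lemma 2 (Low-degree contraction).** *There is a constant $\gamma\in(0,1/4)$ such that $\|\hat\mu_0(\pi)\|\le(k/n)^{k/100}$ whenever $1\le k=|\pi|\le2\gamma n$.*

The proof is in App. B. A traceless tensor fixed by signed permutations is concentrated on entries with few distinct indices. The matrix $V$ maps such tensors almost orthogonally to one another.

**Lemma 3 (Reweighting).** *Let $A\ge8$, and let $\mu$ be a probability measure with $\|\hat\mu(\pi)\|\le n^{-A|\pi|}$ for $1\le|\pi|\le2t$. Then $h\mu$ is a $t$-design for some function $h$ with $\|h-1\|_\infty\le4n^{6-A}$.*

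The proof is in App. C. Together, these lemmas give a $\lfloor\gamma n\rfloor$-design after $O(\log n)$ rounds.

### 3.2 All Degrees

Counting distinct indices gives nothing when $k\gg n$. However, a design of degree proportional to $n$, followed by one more round, controls every higher degree.

**Lemma 4 (From degree $\gamma n$ to all degrees).** *If $\nu$ is any $\lfloor\gamma n\rfloor$-design on $SO(n)$, then $\|\hat\mu_0(\pi)\hat\nu(\pi)\|\le e^{-cn}$ for every nontrivial irreducible $\pi$.*

The proof, in App. D, bounds the projection $\mathbb E\,\pi(\Theta)$ by a polynomial in the Lie algebra generators with exponentially small normalized trace. Conjugating a generator by $\pi(U)$ is quadratic in $U$, however large $\pi$ is. Hence $\nu$ averages the conjugates of this polynomial exactly as Haar measure does.

**Theorem 1 (Exponential contraction).** *For every $s\ge1$ there is a probability measure $\mu$ on $SO(n)$, supported on products of $O((n+s)\log^2n)$ gates, such that $\|\hat\mu(\pi)\|\le e^{-s}$ for every nontrivial irreducible $\pi$.*

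**Theorem 2 (Fast exact designs).** *For $1\le t\le n^2$,*

$$G(n,t)\le C(n\log^2n+t\log^3n).$$

*For fixed $\epsilon>0$ and $t\le n^{1-\epsilon}$, we have $G(n,t)\le C_\epsilon n\log n$.*

*For any fixed $a>0$, these designs can be chosen to have density between $1-n^{-a}$ and $1+n^{-a}$ with respect to the output law of Algorithm 1. The constants then depend on $a$.*

Both theorems are proved in App. E. By the last assertion, every event has nearly the same probability under the easily sampled walk as under the exact design, however rare the event is.

### 3.3 Optimality

**Theorem 3 (Lower bounds).** *For $4\le t\le n^2$, we have $G(n,t)\ge c(n\log n+t/\log n)$. If also $t\le n^{2-\epsilon}$, then $G(n,t)\ge c_\epsilon t$.*

The proof, in App. F, uses Ailon's matrix entropy [19] and a dimension count.

## 4 Subspace Embeddings and Source Coding

### 4.1 Spectra of Fast Embeddings

Let $M(U)$ be a real symmetric $m\times m$ matrix whose entries are polynomials of degree at most $d$, with $\|M(U)\|\le1$ on $O(n)$. The main example is $X^\top S^\top SX$, where $S$ consists of prescribed rows of $U$ and $X$ is an orthonormal basis of an arbitrary subspace.

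**Theorem 4 (Spectral transfer).** *Let $U$ be a $t$-design, let $Q$ be Haar, and let $0<\xi\le1$.*

*(i) If $s\ge1$ and $t\ge Cds/\xi$, then for every $x$,*

$$\Pr[\lambda_{\max}(M(U))\ge x+\xi]\le2m\left(\Pr[\lambda_{\max}(M(Q))>x]+e^{-s}\right).$$

*(ii) Fix $d$, $\epsilon>0$, $a>0$ and smooth compactly supported functions $\varphi_1,\dots,\varphi_p$. If $m\le n$ and $t\ge n^\epsilon/\xi$, then replacing $U$ by $Q$ changes*

$$\mathbb E\prod_{i=1}^p\operatorname{tr}\varphi_i\!\left(\frac{M(U)-E_iI}{\xi}\right)$$

*by $O(n^{-a})$, uniformly in $M$, $\xi$ and the real numbers $E_i$.*

The proof is in App. G. At the soft-edge scale $\xi=n^{-2/3}$, part (ii) gives the Haar correlation functions with $O(n\log n)$ gates. At the bulk spacing $\xi=1/n$, it gives them with $O(n^{1+2\epsilon})$ gates. No assumption is made on the dimension or coherence of the subspace.

### 4.2 Democratic Source Coding

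Following [20], a Parseval frame $S\in\mathbb R^{n\times N}$ satisfies the **uncertainty principle** with parameters $(\eta,\delta)$ if $\|Sx\|_2\le\eta\|x\|_2$ for every $\delta N$-sparse $x$.

**Corollary 1 (Fast frames).** *Fix $\lambda=N/n>1$ and $\eta\in(\lambda^{-1/2},1)$. There are $\delta,C,c>0$, depending on $\lambda$ and $\eta$, such that the first $n$ rows of a $\lceil CN\rceil$-design on $O(N)$ satisfy this principle with probability at least $1-e^{-cN}$.*

For such a frame, the algorithm of [20] uses $j$ multiplications by each of $S$ and $S^\top$. Given $\|y\|_2\le1$, it finds $x$ with

$$\|x\|_\infty\le K/\sqrt N,\qquad\|y-Sx\|_2\le\eta^j,\qquad K=(1-\eta)^{-1}\delta^{-1/2}.$$

If $R/\lambda$ is a positive integer, uniform scalar quantization of $x$ uses $nR$ bits and gives total error at most $K2^{-R/\lambda}+\eta^j$. Taking $j=O(R)$ yields the dimension-free error of [1], for all inputs at once, in $O(Rn\log^3n)$ operations.

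## 5 Conclusions

Exact agreement with Haar measure to degree $t$ costs $\tilde\Theta(n+t)$ gates. Fast rotations can therefore reproduce properties that depend on the whole matrix, including local eigenvalue statistics.

Logarithmic gaps remain for $t\ge n^{1-o(1)}$, and our constants are too large for practical use. The matrix $V$ is not explicit. We also give no efficient way to compute the exact weights, so the efficiently sampled object is the walk itself, with relative error $n^{-a}$.

# Appendices

## A Proof of Lemma 1: Spreading Matrix

Put $\ell=\log n$ and $h(s)=s\log(en/s)$. The letters $D,D_i$ denote independent diagonal matrices of uniform signs.

For an integer $s$, let $\mathcal N_s$ be a union of $1/4$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, with $\log|\mathcal N_s|\le Ch(s)$. Testing against $\mathcal N_s$ determines either version of $\|\cdot\|_{[s]}$ within a factor of two.

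Given a level $u$ and a vector $z$ with $\|z\|_2\le1$, let $z^\sharp$ retain the entries of modulus greater than $u^{-1/2}$. There are at most $u$ of them.

### A.1 Random signs

Fix a constant $q$, orthogonal matrices $A_0,\dots,A_q$, and a level $u=u(s)\ge s$ for each $s$. Define

$$U_j=A_jD_j\cdots A_1D_1A_0,\qquad x_0=A_0x,\qquad x_j=A_jD_jx_{j-1}^\sharp .$$

We claim that w.h.p., for all $s$, all $x\in\mathcal N_s$ and all $j\le q$,

$$\|U_jx-x_j\|_{[s]}\le C\sqrt{h(s)/u}.\tag{1}$$

Indeed, $U_jx-x_j=\sum_{i=1}^jA_jD_j\cdots A_iD_i(x_{i-1}-x_{i-1}^\sharp)$. Pair the $i$-th term with $y\in\mathcal N_s$, and condition on every sign matrix except $D_i$. The result is a Rademacher sum of variance at most $1/u$. Hoeffding's inequality and a union bound give (1), since $h(s)\ge\ell$.

Each $x_j^\sharp$ is $u$-sparse, so (1) also gives

$$\|U_q\|_{[s]}\le2\prod_{j=0}^q\|A_j\|_{[u]}+C\sqrt{h(s)/u}.\tag{2}$$

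### A.2 Two Hadamard transforms

Let $n$ be a power of two, let $H$ be the normalized Walsh–Hadamard matrix, and put $F=HDH$. Then w.h.p., for all $s$,

$$\|F\|_{[s]}\le C\ell^2\sqrt{s/n}.\tag{3}$$

To see this, index the process $\langle Hy,DHx\rangle$ by $s$-sparse unit vectors $x,y$. Its increments are subgaussian in the metric $\|H(x-x')\|_\infty+\|H(y-y')\|_\infty$, and the index set has diameter at most $4\sqrt{s/n}$.

The logarithm of its covering number at radius $r$ is at most

$$C\min\{s\log(Cn/r),\ s\ell^2/(nr^2)\}.$$

The first estimate is volumetric. The second is Maurey's: since $\|x\|_1\le\sqrt s$, some average of $j$ vectors from $\{0,\pm\sqrt s\,e_i\}$ approximates $x$ within $C\sqrt{s\ell/(nj)}$ in the norm $\|H\cdot\|_\infty$.

Dudley's integral, split at $r=n^{-1/2}$, is at most $C\ell^2\sqrt{s/n}$. The tail form of Dudley's inequality allows a union bound over $s$.

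### A.3 Removing the logarithms

Call a family of orthogonal matrices $R_b$, indexed by powers of two $b$, *spreading* if $\|R_b\|_{[s]}\le C_0(s/b)^{c_0}$ for all $s\le b$, with $C_0,c_0>0$ independent of $b$. Suppose $R_b$ uses $b\phi(b)$ gates.

We construct a new spreading family that uses $O(n(\ell+\phi(b)))$ gates in dimension $n$, where $b$ is the power of two in $[2\ell^{24},4\ell^{24})$. Bounded $n$ is covered by enlarging the constant.

Let $B=I\otimes R_b$, and let $B'$ be its conjugate by a uniform permutation. Put

$$U=BD_3B'D_2\,WD_0H,\qquad W=BD_1F,\qquad\delta=s/n .$$

By (2) and (3) with $u=\sqrt{sn}$, both $\|U\|_{[s]}$ and $\|W\|_{[s]}$ are at most $C\ell^2\delta^{1/4}$. This is at most $C\delta^{1/8}$ when $\delta\le\ell^{-16}$. From now on assume $\delta>\ell^{-16}$, and set $r=\lfloor n\ell^{-16}\rfloor$.

**Step 1: very small sets receive little mass.** For $v\in\mathcal N_r$, split $z=W^\top v$ at level $u_0=n\ell^{-12}$. Then $\|z^\sharp\|_2\le\|W\|_{[u_0]}\le C/\ell$.

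The function $\|HD_0(z-z^\sharp)\|_{[s]}$ is convex and $u_0^{-1/2}$-Lipschitz in the signs. Its mean is at most $(3\delta)^{1/4}$, by the inequality $\|\cdot\|_{[s]}\le s^{1/4}\|\cdot\|_4$ and the fourth moment of a Rademacher sum. Talagrand's convex concentration inequality bounds its deviation by $C\sqrt{r\ell/u_0}\le C/\ell$, w.h.p. for all $v$ and $s$. Transposing gives

$$\|WD_0Hx\|_{[r]}\le C\delta^{1/16}\qquad(x\in\mathcal N_s).\tag{4}$$

**Step 2: the two partitions mix.** W.h.p., every union $J$ of $B$-blocks and every union $Z$ of $B'$-blocks satisfy

$$|J\cap Z|\le|J||Z|/n+\sqrt{2|Z|n/b}.\tag{5}$$

There are $4^{n/b}$ pairs. Each fails with probability at most $e^{-4n/b}$, by Hoeffding's inequality for sampling without replacement.

**Step 3: the remaining mass is spread within blocks.** Put $\theta=\delta^{1/4}$. Apply (1) at level $u=\theta^2n$ with $(A_0,A_1,A_2,A_3)=(FD_0H,B,B',B)$. For $x,y\in\mathcal N_s$, the number $\langle y,Ux\rangle$ is within $C\delta^{1/8}$ of

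$$\langle y,x_3\rangle=\langle y',B'x'\rangle .$$

Here $x'=D_2x_1^\sharp$, and $y'$ is the restriction of $D_3B^\top y$ to the support of $x_2^\sharp$. By (1) and (4), $\|x'\|_{[r]}\le C\delta^{1/16}$.

The supports of $x_0^\sharp,x_1^\sharp,x_2^\sharp,y$ contain at most $4\theta^2n$ points in total. Let $J$ be the union of the $B$-blocks containing more than $\theta b$ of these points, so $|J|\le4\theta n$. The bound on $R_b$, applied in each remaining block, shows that $x'$ and $y'$ have norm at most $C_0\theta^{c_0}$ outside $J$.

Let $Z$ be the union of the $B'$-blocks containing more than $5\theta b$ points of $J$. By (5), $|Z|\le2n/(b\theta^2)\le n\ell^{-16}$. Applying the bound on $R_b$ in the $B'$-blocks outside $Z$ gives

$$|\langle y',B'x'\rangle|\le C\theta^{c_0}+\|x'\|_{[r]}\le C\delta^c .$$

Thus the new family is spreading.

### A.4 Completion

Dense Haar matrices satisfy $\|R_b\|_{[s]}\le C\sqrt{(s/b)\log(eb/s)}$ w.h.p., by spherical concentration and a net. They form a spreading family with $\phi(b)=b$.

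One application of A.3 gives $O(\log^{24}n)$ gates per coordinate. A second gives $O(\log n+(\log\log n)^{24})=O(\log n)$ per coordinate.

For general $n$, let $V_0$ be the resulting matrix in the power-of-two dimension $m\in(n/2,n]$. In A.1, let the $A_j$ alternate between $V_0\oplus I$ and $I\oplus V_0$, and take $u=n\delta^{1/10}$.

Each pair of steps multiplies the norm of the retained sparse vector by at most $2\|V_0\|_{[u]}$. Indeed, the first step contracts its part in the first $m$ coordinates. The other coordinates lie among the last $m$, where the second step contracts.

After a constant number of pairs, $\|x_q\|_{[s]}\le C\delta^{2/5}$. The error in (1) is $C\sqrt{\delta^{9/10}\log(e/\delta)}\le C\delta^{2/5}$. Changing one sign if necessary makes the determinant one. ∎

## B Proof of Lemma 2: Low-Degree Contraction

By (F2), it suffices to bound $|\langle f',V^{\otimes k}f\rangle|$ for traceless unit tensors $f,f'$ fixed by all signed permutations of determinant one.

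Since $k<n$, each index tuple omits a coordinate, and changing the sign of that coordinate leaves the entry unchanged. Hence $f$ and $f'$ are fixed by all signed permutations. In particular, every index value has even multiplicity in each nonzero entry.

Call a value a *double* if it appears exactly twice in a tuple. Let $p_j$ be the squared mass of $f$ on tuples with $j$ doubles.

Fix two positions and a tuple $\alpha$ on the remaining positions, with even multiplicities $m_i$. Write $f(\alpha;i)$ for the entry with $i$ in both fixed positions. Tracelessness gives $\sum_if(\alpha;i)=0$. The entries with $i\notin\alpha$ are all equal, and there are at least $n/2$ of them. By Cauchy–Schwarz,

$$\sum_{i\notin\alpha}|f(\alpha;i)|^2\le\frac2n\Big|\sum_{i\in\alpha}f(\alpha;i)\Big|^2\le\frac{2k}n\sum_{i\in\alpha}\frac{|f(\alpha;i)|^2}{m_i}.$$

Sum this over all pairs of positions and all $\alpha$ with $j-1$ doubles. The left side becomes $jp_j$. The tuples on the right have $j-1$ or $j-2$ doubles. A tuple with multiplicities $M_i$ receives total weight at most

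$$\sum_{i:M_i\ge4}\binom{M_i}2\frac1{M_i-2}\le k .$$

Therefore $jp_j\le(2k^2/n)(p_{j-1}+p_{j-2})$.

Put $\beta=80k/n$, which is at most $1/4$ for small $\gamma$. For $j>k/20$ we get $p_j\le\beta\max(p_{j-1},p_{j-2})$. By induction, $p_j\le\beta^{(j-k/20)/2}$ for all $j$.

A tuple with $j$ doubles has at most $k/4+j/2$ distinct values. So a tuple with more than $s=0.3k$ distinct values has $j>k/10$. The part of $f$ on these tuples therefore has norm at most $2\beta^{k/80}$, and the same holds for $f'$.

Decompose the rest of $f$ orthogonally as $\sum_Tf_T$, according to the set $T$ of values in a tuple, and do the same for $f'$. There are at most $(en/s)^s$ such sets, and

$$|\langle f'_S,V^{\otimes k}f_T\rangle|\le\|V\|_{[s]}^k\|f'_S\|\|f_T\|.$$

Cauchy–Schwarz and Lemma 1 now give

$$|\langle f',V^{\otimes k}f\rangle|\le4\beta^{k/80}+(en/s)^s\|V\|_{[s]}^k\le4\beta^{k/80}+\big(C(k/n)^{1/10}\big)^k .$$

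This is at most $(k/n)^{k/100}$ when $\gamma$ is small enough. ∎

## C Proof of Lemma 3: Reweighting

Integrals without a specified measure are Haar integrals. The space $\mathcal P_k$ is translation invariant and has dimension at most $n^{4k}$. Hence

$$\|f\|_\infty\le n^{2k}\|f\|_{L^2}\qquad(f\in\mathcal P_k).\tag{6}$$

Let $g\in\mathcal P_{2t}$ be the real function with $\int f\,d\mu=\int f(1+g)$ for all $f\in\mathcal P_{2t}$. By Peter–Weyl, $g=\sum_{l=1}^{2t}g_l$, where

$$g_l(U)=\sum_{|\pi|=l}d_\pi\operatorname{tr}\big(\hat\mu(\pi)^*\pi(U)\big).$$

Since $\sum_{|\pi|=l}d_\pi^2\le n^{4l}$, we have $\|g_l\|_\infty\le n^{(4-A)l}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal P_t$. Define $T_lf=\Pi(g_lf)$ and $T=\sum_lT_l$. The function $T_{l_j}\cdots T_{l_1}1$ has degree at most $\sum_il_i$ and $L^2$ norm at most $\prod_i\|g_{l_i}\|_\infty$. By (6),

$$\|T^j1\|_\infty\le\Big(\sum_{l\ge1}n^{(6-A)l}\Big)^j\le(2n^{6-A})^j .$$

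Thus $h=\sum_{j\ge0}(-T)^j1$ is a real element of $\mathcal P_t$ with $\|h-1\|_\infty\le4n^{6-A}<1$. It satisfies $h+\Pi(gh)=1$. For every $f\in\mathcal P_t$,

$$\int fh\,d\mu=\int f\,(h+gh)=\int f .$$

So $h\mu$ is a probability measure and a $t$-design. ∎

## D Proof of Lemma 4: From Degree $\gamma n$ to All Degrees

If $1\le|\pi|\le\gamma n$, then $\hat\nu(\pi)=0$. Assume $|\pi|>\gamma n$. Write $\omega=\omega_\pi$ and

$$X_{ab}=d\pi(L_{ab}),\qquad\Omega_S=-\sum_{a<b,\ a,b\in S}X_{ab}^2 .$$

The $X_{ab}$ are skew-Hermitian, so $0\preceq\Omega_S\preceq\omega I$. Let $\tau$ denote the normalized trace. Under $\tau$, commuting Hermitian operators are jointly distributed random variables. Probabilities and conditional expectations below refer to this distribution.

**Step 1: the matrix of generators.** By (F3), $\omega\ge\pi_1^2$. Chebyshev's sum inequality also gives

$$\omega\ge\sum_i|\pi_i|(n-2i+1)\ge n|\pi|/2\ge\gamma n^2/2 .$$

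Consider the Hermitian block matrix $\mathbf X=(X_{ab})_{a,b}=\sum_{a<b}L_{ab}\otimes X_{ab}$. Expanding the Casimir operator of $\mathbb C^n\otimes\pi$ shows that $\mathbf X$ acts on a component $\pi'$ by the scalar $(n-1+\omega-\omega_{\pi'})/2$. By (F3),

$$\|\mathbf X\|\le\pi_1+n\le C\sqrt\omega .\tag{7}$$

Let $M_{ab}=\sum_cX_{ac}X_{cb}$ be the blocks of $\mathbf X^2$. Then $M_{ab}^*=M_{ba}$ and $\sum_aM_{aa}=2\omega I$. Since $\mathbf X^4\preceq\|\mathbf X\|^2\mathbf X^2$,

$$\sum_{a,b}M_{ab}M_{ba}\preceq C\omega^2I .\tag{8}$$

**Step 2: deleting few coordinates preserves much of the Casimir.** We claim that

$$\Pr[\Omega_{S^c}<\omega/4]\le e^{-c_1n}\qquad(|S|\le n/4).\tag{9}$$

For real symmetric $B$, put $M(B)=\sum_{a,b}B_{ab}M_{ab}$. This map is equivariant, so $[X_{ab},M(B)]=M([L_{ab},B])$. Take $B=P_S-(|S|/n)I$ and $F=M(B)$. Then

$$F=(1-2|S|/n)\,\omega I+\Omega_S-\Omega_{S^c}.$$

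The terms commute, so the event in (9) implies $F>\omega/4$.

Every traceless symmetric $B$ satisfies $\sum_{a<b}[L_{ab},[L_{ab},B]]=-2nB$. Hence the Hermitian operators $Y_{ab}=[X_{ab},F]$ satisfy $\sum_{a<b}[X_{ab},Y_{ab}]=-2nF$. Each $Y_{ab}$ is either zero or $\pm(M_{ab}+M_{ba})$, so (8) gives $\sum_{a<b}Y_{ab}^2\preceq C\omega^2I$.

By cyclicity of the trace,

$$\begin{aligned}2n\,\tau(F^{2p})&=\sum_{a<b}\tau\big([X_{ab},F^{2p-1}]\,Y_{ab}\big)\\&=\sum_{a<b}\sum_{i=0}^{2p-2}\tau\big(F^iY_{ab}F^{2p-2-i}Y_{ab}\big)\\&\le(2p-1)\sum_{a<b}\tau\big(F^{2p-2}Y_{ab}^2\big)\le Cp\,\omega^2\,\tau(F^{2p-2}).\end{aligned}$$

The first inequality is the arithmetic–geometric mean inequality in an eigenbasis of $F$. Thus $\tau(F^{2p})\le(Cp\omega^2/n)^p$. Markov's inequality, with $p$ a small multiple of $n$, proves (9).

**Step 3: one plane at a time.** Define

$$y_j=-\frac{n^2}\omega X_{2j-1,2j}^2,\qquad\Omega_j=\Omega_{\{2j+1,\dots,n\}} .$$

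These nonnegative operators all commute. Fix $0\le j\le n/8$ and put $n'=n-2j$. Let $\mathcal F_j$ denote conditioning on $y_1,\dots,y_j,\Omega_j$. We show that

$$\mathbb E[y_{j+1}\mid\mathcal F_j]\ge2\Omega_j/\omega,\qquad\mathbb E[y_{j+1}^4\mid\mathcal F_j]\le C.\tag{10}$$

Each joint eigenspace $\mathcal W$ of the conditioning variables is invariant under the group $SO(n')$ on the last $n'$ coordinates. The operators $X_{ab}^2$ with $2j<a<b$ are conjugate under this group, so they have equal traces on $\mathcal W$. The conditional mean is therefore $n^2\Omega_j/(\omega\binom{n'}2)$, which gives the first inequality.

For the second we use the noncommutative Khintchine inequality [21]. For matrices $A_a$ and independent standard Gaussians $g_a$, it states in the Schatten $8$-norm that

$$\mathbb E\Big\|\sum_ag_aA_a\Big\|_8^8\le C\Big(\big\|\text{block row }(A_a)\big\|_8^8+\big\|\text{block column }(A_a)\big\|_8^8\Big).$$

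Apply it twice to $Z=\sum_{a,b>2j}g_ag'_bX_{ab}|_{\mathcal W}$, where $g,g'$ are independent standard Gaussian vectors. This produces four arrangements of the blocks $X_{ab}|_{\mathcal W}$.

- Two are a single row and a single column. Each contributes at most $(2\omega)^4\dim\mathcal W$.
- The other two are, up to sign, the compression of $\mathbf X$ to $\mathbb C^{n'}\otimes\mathcal W$. Its squared Frobenius norm is at most $2\omega\dim\mathcal W$, so each contributes at most $2\omega\|\mathbf X\|^6\dim\mathcal W$.

By (7), $\mathbb E\|Z\|_8^8\le C\omega^4\dim\mathcal W$. On the other hand, $Z$ is unitarily conjugate to $\kappa X_{2j+1,2j+2}|_{\mathcal W}$, where $\kappa$ is the area of the parallelogram spanned by $g$ and $g'$. Since $\mathbb E\kappa^8\ge(n'(n'-1))^4$, the second inequality in (10) follows.

**Step 4: a polynomial with small trace.** For a small constant $\varepsilon>0$, let $R_j=\prod_{i\le j}(1-\varepsilon y_i)^2$. By (10),

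$$\mathbb E[(1-\varepsilon y_{j+1})^2\mid\mathcal F_j]\le1-\varepsilon/2+\varepsilon\,\mathbf 1\{\Omega_j<\omega/4\},\qquad\mathbb E[(1-\varepsilon y_{j+1})^4\mid\mathcal F_j]\le2 .$$

The second bound gives $\tau(R_j^2)\le2^j$. The first bound, Cauchy–Schwarz and (9) then give

$$\tau(R_{j+1})\le(1-\varepsilon/2)\,\tau(R_j)+\varepsilon\,2^{j/2}e^{-c_1n/2}.$$

With $q=\lfloor n\min(\gamma/8,c_1/2)\rfloor$, we obtain $\tau(R_q)\le e^{-cn}$.

**Step 5: averaging over the design.** The operator $P=\mathbb E\,\pi(\Theta)$ projects onto the joint kernel of the $X_{2j-1,2j}$. The positive semidefinite operator $R_q$ is the identity on this kernel, so $P\preceq R_q$.

Now $\pi(U)^*X_{ab}\pi(U)=d\pi(U^\top L_{ab}U)$ is quadratic in $U$. Thus $\pi(U)^*R_q\pi(U)$ is a matrix polynomial of degree at most $8q\le\gamma n$. Its $\nu$-average equals its Haar average, which is $\tau(R_q)I$ by Schur's lemma. For every unit vector $\psi$,

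$$\|P\hat\nu(\pi)\psi\|^2\le\int\|P\pi(U)\psi\|^2\,d\nu(U)\le\tau(R_q)\le e^{-cn}.$$

Finally, $\hat\mu_0(\pi)$ is a contraction and equals $\hat\mu_0(\pi)P$. ∎

## E Proofs of Thms. 1 and 2: Contraction and Exact Designs

Put $A=a+10$, where any fixed $a>0$ will do for Thm. 1. By Lemma 2, for some $j_0=O(A\log n)$, the convolution power $\mu_0^{*j_0}$ satisfies the hypothesis of Lemma 3 with $t=\lfloor\gamma n\rfloor$. Let $\nu=h\mu_0^{*j_0}$ be the resulting design.

The measure $\mu_1=\mu_0*\nu$ uses $O(n\log^2n)$ gates. By Lemma 4, $\|\hat\mu_1(\pi)\|\le e^{-cn}$ for every nontrivial $\pi$. Taking $\lceil s/(cn)\rceil$ convolution factors proves Thm. 1.

For Thm. 2, take $j=\lceil2At\log n/(cn)\rceil$ factors. Every nontrivial Fourier coefficient of $\mu_1^{*j}$ has norm at most $n^{-2At}$, so Lemma 3 reweights it into a $t$-design. The number of gates is $O(jn\log^2n)$, as claimed.

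This design is obtained from $\mu_0^{*j(j_0+1)}$ by $j+1\le n^2$ reweightings, each by a factor within $1\pm4n^{6-A}$. Its density therefore lies within $1\pm n^{-a}$.

If $t\le n^{1-\epsilon}$, Lemma 2 gives $\|\hat\mu_0(\pi)\|\le(2n^{-\epsilon})^{|\pi|/100}$ for $1\le|\pi|\le2t$. So Lemma 3 applies after only $O(A/\epsilon)$ rounds.

In both cases, the final uniform sign gives a design on $O(n)$. ∎

## F Proof of Thm. 3: Lower Bounds

Suppose a $t$-design is supported on products of $T$ gates.

Following [19], let $\Phi(U)=-\sum_{i,j}U_{ij}^2\log_2U_{ij}^2$. A gate on rows $a,b$ preserves $U_{aj}^2+U_{bj}^2$, and changes the entropy of column $j$ by at most this amount. Summing over the columns gives $\Phi(U)\le2T$.

The entropy of column $j$ is at least $-\log_2\sum_iU_{ij}^4$. Since $t\ge4$, we have $\mathbb E\sum_iU_{ij}^4=3/(n+2)$. Jensen's inequality yields

$$T\ge\frac n2\log_2\frac{n+2}3 .$$

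Next put $k=\lfloor t/2\rfloor$ and $m=\lfloor n/2\rfloor$. If a real polynomial $f$ of degree at most $k$ vanishes on all products of $T$ gates, then $\mathbb Ef(Q)^2=0$. So $f$ vanishes on $O(n)$.

These products form at most $n^{2T}$ families, each parametrized by $T$ angles. On each family, $f$ is a trigonometric polynomial of degree at most $k$ in every angle. Hence the polynomials of degree at most $k$ on $O(n)$ span a space of dimension at most $(n^2(2k+1))^T$.

Every $m\times m$ contraction is a corner of an orthogonal $n\times n$ matrix. The monomials in the entries of this corner are therefore linearly independent on $O(n)$, and

$$\big(n^2(2k+1)\big)^T\ge\binom{m^2+k}k\ge\max\big\{2^{\min(k,m^2)},\ (m^2/k)^k\big\}.$$

Taking logarithms gives the remaining two bounds. ∎

## G Proofs of Thm. 4 and Corollary 1: Spectral Transfer

**Part (i).** We may assume $-1\le x\le1-\xi$. By [22], there is a real polynomial $P$ of degree $O(s/\xi)$ with $|P|\le1$ on $[-2,2]$ and $|P(z)-\operatorname{sign}z|\le e^{-s}$ for $\xi/2\le|z|\le2$.

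Put $p(z)=(1+P(z-x-\xi/2))/2$. On $[-1,1]$ it takes values in $[0,1]$. It is at least $1/2$ for $z\ge x+\xi$ and at most $e^{-s}$ for $z\le x$. Since $\operatorname{tr}p(M(U))$ has degree at most $t$,

$$\begin{aligned}\tfrac12\Pr[\lambda_{\max}(M(U))\ge x+\xi]&\le\mathbb E\operatorname{tr}p(M(U))=\mathbb E\operatorname{tr}p(M(Q))\\&\le m\Pr[\lambda_{\max}(M(Q))>x]+me^{-s}.\end{aligned}$$

**Part (ii).** Put $q=\lfloor t/(pd)\rfloor$. For each fixed $r$, Jackson's theorem gives a polynomial of degree $q$ that approximates $\varphi_i((z-E_i)/\xi)$ on $[-1,1]$ within $C_r(q\xi)^{-r}=O(n^{-\epsilon r})$.

Substituting these polynomials changes the product of traces by $O(n^{p-\epsilon r})$ at every orthogonal matrix. The new product has degree at most $t$, so its expectations under $U$ and $Q$ agree. Choose $r\ge(p+a)/\epsilon$.

**Corollary 1.** Choose $\varepsilon>0$ so that $\eta'=(\lambda^{-1/2}+\varepsilon)/(1-\varepsilon)<\eta$. For a Haar frame and a fixed unit vector $x$, spherical concentration gives

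$$\Pr[\|Sx\|_2>\lambda^{-1/2}+\varepsilon]\le e^{-c\varepsilon^2N}.$$

Let $S_T$ consist of the columns in a fixed set $T$ of size $\lfloor\delta N\rfloor$. An $\varepsilon$-net gives $\Pr[\|S_T\|>\eta']\le(3/\varepsilon)^{\delta N}e^{-c\varepsilon^2N}$ for the Haar frame.

Apply part (i) in dimension $N$ with $M=S_T^\top S_T$, $x=\eta'^2$, $\xi=\eta^2-\eta'^2$ and $s=N$. Then sum over the at most $(e/\delta)^{\delta N}$ sets $T$. For sufficiently small $\delta$, the total failure probability is at most $e^{-cN}$. ∎
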